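# Online Kernel PCA Beyond the Entropic Update: The Exact Second-Order Term at Large Rank and Small Learning Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Kuzmin and Warmuth (2007) kernelized the entropic update for online PCA with rank $r$ in $N$ feature dimensions. For feature vectors of norm at most one, its expected loss is at most $(\eta L+H)/(1-e^{-\eta})$. Here $L$ is the loss of the best subspace, $\eta$ is the learning rate, and $H=(N-r)\ln\frac N{N-r}$, read as $r$ when $N=\infty$. We study how far $H$ can be lowered. For every $N>r$ and $\eta>0$, no algorithm can replace it by less than $H-\frac49\ln r-O(1)$. Conversely, for $N\ge2r$ and $\eta$ below a threshold depending only on $\varepsilon$, a corrected update achieves $H-(\frac49-\varepsilon)\ln r+O_\varepsilon(1)$. For the Gaussian kernel on the real line, the best possible term is therefore $r-(\frac49+o(1))\ln r$ as $r\to\infty$ and $\eta\to0$.

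## 1. Introduction

A relative loss bound for an entropic update has two parts: a multiple of the comparator's loss, and an additive term given by a relative entropy. For online PCA (Warmuth & Kuzmin, 2006) and its kernel version (Kuzmin & Warmuth, 2007, Theorem 1), the total expected loss $M$ on instances of norm at most one satisfies

$$M\le\frac{\eta L+H}{1-e^{-\eta}},\qquad H=(N-r)\ln\frac N{N-r}.\tag{1}$$

Kuzmin and Warmuth asked what takes the place of the entropy when $N$ is infinite, and suggested a quantity logarithmic in the number of trials. Nie et al. (2013) observed that $H\le r$, which removes the dependence on the dimension. They also proved that the tuned form of (1) is optimal up to a constant factor. Constant-factor lower bounds are likewise known for the diagonal case, which is online caching (Paschos et al., 2019; Bhattacharjee et al., 2020).

We fix the multiple of $L$ in (1) and ask for the least additive term $D$ that any algorithm can guarantee. We prove that, uniformly over $2r\le N\le\infty$,

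$$D=H-\Big(\frac49+o(1)\Big)\ln r\qquad\text{as }r\to\infty\text{ and }\eta\to0.\tag{2}$$

The two limits may be taken at any relative speed. The lower bound holds for all $N>r$ and all $\eta$, with an error of $O(1)$. The upper bound comes from a new algorithm whose guarantee beats (1). The lower bound uses only orthonormal instances, so in this regime the "free matrix lunch" (Warmuth, 2007) extends to the second-order term.

The constant has an informal explanation. Renormalizing the weights gives the algorithm a small gain that the proof of (1) discards. On the hardest sequences, and on a suitable clock, this gain accrues at rate $\frac z{2(1+z)}$, where $z$ is the decay rate of the number of undecided directions. That number starts at order $r$, and $z$ settles at $\frac18$. The gain therefore accrues at rate $\frac1{18}$ for a time $8\ln r$.

Several of our ideas have precedents in the expert setting. Vovk (1998) proved first-order optimality of bounds like (1) for many experts. Abernethy et al. (2008) obtained optimal strategies from uniformly random unit losses. Kobzar et al. (2020) used heat equation potentials for both players.

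## 2. The Entropic Update in Feature Space

The feature space is a real Hilbert space of dimension $N$, where $1\le r<N\le\infty$. We write $x_t$ for the feature vector of trial $t$ and assume $\|x_t\|\le1$. The sequence is fixed in advance and has arbitrary finite length.

Before seeing $x_t$, the algorithm draws an orthogonal projection of rank at most $r$. If $P_t$ is its expectation, then

$$M=\sum_t x_t^\top(I-P_t)x_t,\qquad L=\min_U\sum_t x_t^\top(I-U)x_t,$$

where $U$ ranges over projections of rank $r$. Any finite-rank $P$ with $0\preceq P\preceq I$ and $\operatorname{tr}P\le r$ is a legal expectation, because its eigenvalue vector is a mixture of 0/1 vectors with at most $r$ ones. Put

$$b=1-e^{-\eta},\qquad D(N,r,\eta)=\inf_{\text{algorithms}}\ \sup_{\text{sequences}}\ (bM-\eta L).$$

For $y\ge0$ let $w=e^{-y}$, $p=1-w$ and $f=y-p$. Then $f'=p$ and $f''=f''''=w$. A *state* is a positive semidefinite operator of finite rank. We start at $Y_0=y_0I$ with $y_0=\ln\frac N{N-r}$, so $Y_0=0$ when $N=\infty$. Our updates have the form

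$$Y_t=(Y_{t-1}+\eta x_tx_t^\top-\Delta_tI)_+,\qquad\Delta_t\ge0,$$

where $(\cdot)_+$ sets negative eigenvalues to zero.

**Lemma 1.** *Let $G$ be the sum of $e^{-y}$ over the $r$ largest eigenvalues $y$ of $Y_T$. For any shifts $\Delta_t$,*

$$\eta\sum_t\|x_t\|^2+\operatorname{tr}f(Y_0)-\operatorname{tr}f(Y_T)-r\sum_t\Delta_t\le\eta L+H-G.$$

*Proof.* We have $Y_T+\sum_t\Delta_tI\succeq Y_0+\eta\sum_tx_tx_t^\top$. Take the trace against the best $U$. Since $y=f(y)+1-w$ and $f\ge0$, we have $\operatorname{tr}(UY_T)\le\operatorname{tr}f(Y_T)+r-G$. Finally, $\operatorname{tr}f(Y_0)-ry_0+r=H$. □

The entropic update, capped in every trial, predicts with $p(Y_{t-1})$ and takes the least shift for which $\operatorname{tr}p(Y_t)\le r$. The Golden–Thompson inequality and Lemma 1 then give (1).

## 3. Lower Bound for Online Kernel PCA

Let $N$ be finite and let $e_1,\dots,e_N$ be orthonormal. Our adversary draws uniformly from a set of live directions. It retires a direction when its softmin weight comes close to the cap.

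**Algorithm 1** Retiring Adversary

> Start with all indices live, counts $n_i=0$, and $m=N-r$.
>
> While $m\ge1$:
>
> 1. For each live $i$ set $w_i=me^{-\eta n_i}/Z$, where $Z=\sum_{j\text{ live}}e^{-\eta n_j}$. Set $\xi=1/(m+8)$.
> 2. If $\max_iw_i\ge m\xi$, retire an index of largest weight and decrease $m$ by one.
> 3. Otherwise draw a live $i$ uniformly, present $e_i$, and increase $n_i$ by one.

There are always $m+r$ live indices. Hence every algorithm has conditional expected loss at least $m/(m+r)$ in a trial.

**Theorem 1.** *There is an absolute constant $C$ such that for all $1\le r<N\le\infty$ and $\eta>0$,*

$$D(N,r,\eta)\ge H-\tfrac49\ln r-C.$$

*The bound with $H=r$ also holds when the instances are restricted to feature vectors of the Gaussian kernel on $\mathbb R$.*

*Proof.* First let $N$ be finite. With sums over live indices, define

$$Q=\sum w_i^2,\qquad V=m-Q,\qquad B=\sum\sqrt{w_i}-m.$$

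We use the usual potential $\Phi$ together with a correction $\Theta$:

$$\Phi=\eta\sum_{i\text{ retired}}n_i-m\ln\frac Zm,\qquad
\Theta=\frac{32}{81}\ln(1+V)+\frac4{81}\ln(1+B)-\frac{C_0}{1+V}.$$

Here $C_0$ is a large absolute constant. When $m=0$, the weights and the last term of $\Phi$ are zero.

Presenting $e_i$ multiplies $w_i$ by $1-b$ and then divides all weights by $1-u_i$, where $u_i=bw_i/m<b\xi$. The new weights are at most $m\xi/(1-\xi)\le1$. Retiring a weight $w\le1$ multiplies the others by $\gamma=\frac{m-1}{m-w}\le1$. So all weights stay at most one, and $V,B\ge0$.

*Retirements.* Here $1-w\le8\xi$ and $w\ge\frac19$. For $m\ge2$, the increase of $\Phi$ is

$$-\ln w+(m-1)\ln\gamma\le(1-w)^2\Big(\frac1w+\frac1{m-w}\Big)\le10(1-w)^2,$$

by $\ln t\le t-1$. For $m=1$ it is at most $\ln9$.

We have $Q-w^2\le m-w\le B+m-\sqrt w$ and $(1-\gamma)(m-w)=1-w$. So the increases of $V$ and $B$ are, respectively,

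$$w^2-1+(1-\gamma^2)(Q-w^2)\le(1-w)^2,$$

$$1-\sqrt w-(1-\sqrt\gamma)(B+m-\sqrt w)\le\tfrac12(1-\sqrt w)^2.$$

Since $\sum_m(m+8)^{-2}<\infty$, all retirements together raise $\Phi+\Theta$ and $\ln(1+B)$ by $O(1)$.

*Trials.* Put $\theta=Q/m$. At a trial we have $\theta/m<\xi\le\frac19$ and $\frac12\le V\le m$. Also $\sum u_i=b$ and $\sum u_i^2=b^2\theta/m$. Let $\partial_i$ denote the change caused by presenting $e_i$. Then

$$\partial_i\Phi=-m\ln(1-u_i)\le mu_i+\tfrac m2(1+2\xi)u_i^2,$$

$$Q+\partial_iQ\ge\big(Q-(2b-b^2)w_i^2\big)(1+2u_i),$$

$$\partial_iB\le(B+m)\Big(\frac{u_i}2+u_i^2\Big)-\Big(\frac b2+\frac{b^2}8\Big)\sqrt{w_i}.$$

The last line uses $(1-u)^{-1/2}\le1+\frac u2+u^2$ for $u\le\frac12$, and $1-\sqrt{1-b}\ge\frac b2+\frac{b^2}8$. Summing over the live indices gives

$$\sum\partial_i\Phi\le bm+\frac{b^2\theta}2(1+2\xi),\qquad\sum\partial_iV\le-b^2Q(1-4\xi),$$

$$\sum\partial_iB\le-\frac{b^2}8(1+B)\Big(1-\frac{8\theta}m\Big).\tag{3}$$

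The function $\Theta$ is concave and increasing in $(V,B)$, so we may bound its change by its linearization. Each of the error terms

$$\xi\theta,\qquad\frac\theta m,\qquad\frac{\xi Q}{1+V},\qquad\frac QV-\frac Q{1+V}$$

is $O(Q/(1+V)^2)$. The last term of $\Theta$ contributes at most $-\frac59C_0b^2Q/(1+V)^2$, which absorbs them when $C_0$ is large. Put $z=Q/V$, so that $\theta=z/(1+z)$. We obtain

$$\sum\partial_i(\Phi+\Theta)\le bm+b^2\Big(\frac z{2(1+z)}-\frac{32z}{81}-\frac1{162}\Big)=bm-\frac{b^2(8z-1)^2}{162(1+z)}.$$

Thus the expected increase of $\Phi+\Theta$ in a trial is at most $bm/(m+r)$. This is at most $b$ times the algorithm's expected loss.

*Summation.* By (3), each trial lowers $\ln(1+B)$ by at least $b^2/(72N)$ in expectation. So the expected number of trials is finite. The increments of $\Phi+\Theta$ are bounded, and optional stopping applies.

Initially $\Phi=-H$ and $V,B\le r$, so $\Theta\le\frac49\ln(1+r)$. At the end $\Theta=-C_0$. Also $\Phi\ge\eta L$ at the end, because the $r$ surviving directions span a comparator. Therefore

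$$\mathbb E[bM-\eta L]\ge H-\tfrac49\ln(1+r)-O(1).$$

The sequence is drawn independently of the algorithm, so some fixed sequence attains this bound.

The argument allows the algorithm to predict in any larger space. For $N=\infty$, apply it to $N'$ orthonormal vectors and let $N'\to\infty$. For the Gaussian kernel, sufficiently separated points have feature vectors within any prescribed distance $\beta$ of an orthonormal system. Using these vectors changes each loss by at most $2\beta$ per trial. Let $\beta\to0$ and then $N'\to\infty$. □

## 4. Corrected Online Kernel PCA Algorithm

We now subtract from $\operatorname{tr}f(Y)$ an estimate of the gain still to come from renormalization. The estimate is built from the operator

$$\mathcal Lg=\tfrac12(g''+g')=\tfrac12w^2\frac{d^2g}{dw^2}.$$

Primes on functions of $y$ denote derivatives in $y$. Note that $\mathcal Lp=0$.

Fix $\varepsilon\in(0,\frac1{10}]$. From now on, $c$, $C$ and the constants in $O(\cdot)$ and $\asymp$ are positive and depend only on $\varepsilon$.

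**Lemma 2.** *Let $s_0=3/(2\varepsilon)$. There are smooth functions $h_s(y)$ and $a_s=-\mathcal Lh_s$, for $0\le s\le s_0$ and $y\ge0$, such that:*

*(a) $\partial_sh_s=-a_s$ and $\partial_sa_s=\mathcal La_s$.*

*(b) $h_s\asymp wp$ and $0\le a_s\le Cw^2p$.*

*(c) For $g\in\{h_s,a_s\}$, we have $|g^{(j)}|\le Cw$ for $j\le4$, $|\mathcal Lg|\le Cw^2p$, and $|(\mathcal Lg)'|\le Cw^2$.*

*(d) $h_0\ge(1-2\varepsilon)wp$ and $a_0\le w^2$. Moreover $a_0=0$ wherever $p\le\varepsilon/2$.*

*(e) $a_{s_0}\le(\frac18+\varepsilon)h_{s_0}$.*

*Proof.* Take a smooth $\chi:[0,1]\to[0,1]$ that equals 1 on $[0,1-\varepsilon]$ and 0 on $[1-\varepsilon/2,1]$. Define

$$h_0=2\int_0^1\min(w,t)\big(1-\max(w,t)\big)\chi(t)\,dt.$$

Then $a_0=w^2\chi(w)$. The choice $\chi\equiv1$ would give $h_0=wp$, and $\min(w,t)(1-\max(w,t))\le wp$. This proves (d).

Associate with $g$ the radial function $\tilde g(\zeta)=e^{|\zeta|/2}g(|\zeta|)/|\zeta|$ on $\mathbb R^3$. This transformation takes $\mathcal L$ to $\frac12\nabla^2-\frac18$. Near $y=0$, $h_0$ is a multiple of $p$, so $\tilde h_0$ is a multiple of the smooth function $\sinh(|\zeta|/2)/|\zeta|$. For large $y$, $h_0$ is a positive multiple of $w$ minus $w^2$.

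Put $\omega_\alpha(\zeta)=e^{-\alpha|\zeta|}/(1+|\zeta|)$. It follows that $\tilde h_0\asymp\omega_{1/2}$, and each partial derivative of $\tilde h_0$ is $O(\omega_{1/2})$. Likewise $\tilde a_0\ge0$, and $\tilde a_0$ and its partial derivatives are $O(\omega_{3/2})$.

Let $\gamma_s$ be the centered Gaussian density with covariance $sI_3$, and set $\tilde h_s=e^{-s/8}\gamma_s*\tilde h_0$. Then $\tilde a_s=e^{-s/8}\gamma_s*\tilde a_0$, and (a) holds. The logarithms of $\omega_{1/2}$ and $\omega_{3/2}$ are 3-Lipschitz, so convolution preserves the estimates above, uniformly for $s\le s_0$. Multiplying by $ye^{-y/2}$ gives (b) and (c).

Finally, $\partial_s\gamma_s\ge-\frac3{2s}\gamma_s$ by direct differentiation. This is the Euclidean case of the inequality of Li and Yau (1986), and it gives (e). □

We use constants $v$ and $C_1$, both sufficiently large in terms of $\varepsilon$, and we assume $C_1\eta\le\varepsilon$. Under this assumption the constants in the estimates below do not depend on $v$ or $C_1$. Put

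$$\delta=\varepsilon/8,\qquad\lambda=1-3\varepsilon,\qquad\kappa=\frac1{9/4+2\varepsilon}.$$

**Statistics.** Let $Y$ have eigenvalues $y_i$, with corresponding $w_i$ and $p_i$. Let $d=r-\sum p_i$, and call $Y$ *admissible* if $d\ge-\sqrt v$. For $g\in\{h_s,a_s,wp\}$ define

$$\hat g=g-g'(0)p,\qquad\langle g\rangle=\sum g(y_i)+d\,g'(0)=rg'(0)+\sum\hat g(y_i).$$

We have $\hat g(0)=\hat g'(0)=0$ and $|\hat g'|\le Cwp$. Set

$$V_s=v+\langle h_s\rangle,\qquad A_s=\langle a_s\rangle,\qquad\Omega=v+\langle wp\rangle=v+r-\sum p_i^2.$$

For admissible states, Lemma 2(b) gives

$$V_s\asymp V_s+A_s\asymp\Omega\asymp v+\sum w_ip_i+|d|,\qquad|A_s|\le C\Omega.\tag{4}$$

**Potential.** Our potential is $F(Y)=\operatorname{tr}f(Y)-K(Y)$, where

$$K=\lambda\Big(\frac12\int_0^{s_0}\frac{A_s}{V_s+A_s}\,ds+\kappa\ln V_{s_0}\Big)-C_1\eta\ln\Omega.$$

Linearizing $K$ in the statistics at $Y$ leads to the functions

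$$k=\frac12\int_0^{s_0}\frac{V_sa_s-A_sh_s}{(V_s+A_s)^2}\,ds+\frac{\kappa h_{s_0}}{V_{s_0}},\qquad
\psi=f-\lambda\hat k-\frac{C_1\eta p^2}\Omega.$$

Suppose that $Y'$ is admissible and that each of its statistics differs from that of $Y$ by at most $Z\le c\Omega$. Taylor's theorem and (4) give

$$F(Y')-F(Y)\le\operatorname{tr}\psi(Y')-\operatorname{tr}\psi(Y)+CZ^2/\Omega^2.\tag{5}$$

Since $v$ is large, Lemma 2(c) gives

$$|\psi'-p|\le Cwp/\Omega,\qquad|\psi''-w|\le\delta w/2,\qquad|\psi''''-w|\le\delta w/2.\tag{6}$$

Let $\pi_i=\psi'(y_i)$, and let $\ell=r-\sum\pi_i$ be the unused trace. By (4) and (6), $|\ell-d|\le C$.

**Prediction.** For a state with $\ell\ge0$, define

$$R(u)=\ell+vu+\sum_j\min\big(\pi_j,(1+\delta)w_ju\big),$$

$$S(t)=\max_{\Delta\ge0}\Big[(1-\delta)bt\Delta-\int_0^\Delta R(u)\,du\Big],$$

$$q(y)=-\lambda b\,\mathcal Lk(y)+C_2bw^2p/\Omega^2.$$

The constant $C_2$ depends only on $\varepsilon$ and is fixed in Lemma 5. The function $q$ is the cost of the correction, and $S$ is the gain from the shift. Since $R(u)\ge vu$, we have $0\le S(t)\le b^2t^2/(2v)$. Also

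$$|q|\le Cbw^2p/\Omega.\tag{7}$$

**Algorithm 2** Corrected Online Kernel PCA Algorithm

> For admissible $X$, let $\mathrm{Shift}(X)=(X-\Delta I)_+$, where $\Delta\ge0$ minimizes $F((X-\Delta I)_+)+r\Delta$.
>
> Start with $Y=\mathrm{Shift}(Y_0)$. In each trial:
>
> 1. Compute the eigendecomposition of $Y$.
> 2. Predict with the operator $P$ that has the same eigenvectors and the eigenvalues $\big(\pi_i+q(y_i)-S(w_i)/b\big)_+$.
> 3. Receive $x$ and set $Y\leftarrow\mathrm{Shift}(Y+\eta xx^\top)$.

The algorithm is well defined. The state $Y_0$ is admissible, and shifting can only increase $d$. Extended by zero to negative arguments, $f$ and the functions $\hat g$ are continuously differentiable. Hence the objective of Shift is differentiable, and its derivative is the value of $\ell$ at the shifted state. The objective tends to infinity, so a minimizer exists and has $\ell\ge0$. It follows that $d\ge-C$ after every shift. Adding $\eta xx^\top$ lowers $d$ by at most $\eta$, which preserves admissibility.

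When $N=\infty$, both $Y$ and $P$ are supported on the span of the past instances. Coordinates in that span come from a factorization of the kernel matrix, so the algorithm needs only kernel evaluations (cf. Warmuth et al., 2014). This version can be run with any kernel whose feature vectors have norm at most one.

## 5. Relative Loss Bounds for the Corrected Algorithm

We first check that the gain from shifting pays for the correction.

**Lemma 3.** *The prediction of Algorithm 2 satisfies $0\preceq P\preceq I$ and $\operatorname{tr}P\le r$.*

*Proof.* By (6) and (7), we have $\pi_i+q(y_i)\le p_i+w_i=1$ and $|q(y_i)|\le\delta\pi_i$. Put

$$\Lambda=\ell+\sum_i\min\big(\pi_i,S(w_i)/b\big).$$

The identity $(\alpha-\beta)_+=\alpha-\min(\alpha,\beta)$ gives $\operatorname{tr}P\le r+\sum q(y_i)-(1-\delta)\Lambda$. So it suffices to prove

$$\sum q(y_i)\le(1-\delta)\Lambda.\tag{8}$$

The left side is at most $C$ by (4) and (7), and $\Lambda\ge\ell$. We may therefore assume $\ell=O(1)$, and hence $|d|=O(1)$.

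*The gain.* Define

$$E=\{i:\pi_i>S(w_i)/b\},\qquad\rho=\ell+\sum_{i\notin E}\pi_i,\qquad m_E=v+(1+\delta)\sum_{i\in E}w_i,$$

$$Q=\sum_{i\in E}w_i^2,\qquad V=v+\sum_iw_ip_i,\qquad\theta=\frac Q{Q+V}.$$

Then $R(u)\le\rho+m_Eu$ and $m_E\le(1+\delta)(Q+V)$. Taking $\Delta=(1-\delta)bw_i/m_E$ in the definition of $S$ gives

$$\frac{S(w_i)}b\ge\frac{(1-\delta)^2bw_i^2}{2m_E}-\frac{\rho w_i}{m_E}.$$

We sum this over $E$ and add $\rho$, which yields

$$\Lambda\ge(1-3\delta)\,b\theta/2.\tag{9}$$

Since $S(w_i)/b\le1/(2v)$, the set $E$ contains every $i$ with $p_i\ge\varepsilon/2$.

*The cost.* Define $k^\circ$ like $k$, but with $V_s^\circ=v+\sum h_s(y_i)$ and $A_s^\circ=\sum a_s(y_i)$ in place of $V_s$ and $A_s$. Since $|d|=O(1)$, we have $|\mathcal Lk-\mathcal Lk^\circ|\le Cw^2p/\Omega^2$.

Let $z_s=A_s^\circ/V_s^\circ\ge0$. By Lemma 2(a), $\sum\mathcal Lh_s(y_i)=\partial_sV_s^\circ=-A_s^\circ$ and $\sum\mathcal La_s(y_i)=\partial_sA_s^\circ$. So the integrand in $\sum\mathcal Lk^\circ(y_i)$ is the derivative of $z_s/(1+z_s)$, and

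$$-\sum\mathcal Lk^\circ(y_i)=\frac{z_0}{2(1+z_0)}-\Big[\frac{z_{s_0}}{2(1+z_{s_0})}-\kappa z_{s_0}\Big].$$

The bracket is nonnegative by Lemma 2(e) and the choice of $\kappa$. Lemma 2(d) gives $z_0\le Q/((1-2\varepsilon)V)$. Since $\lambda/(1-2\varepsilon)\le1-\varepsilon$, we obtain

$$\sum q(y_i)\le(1-\varepsilon)\frac{b\theta}2+\frac Cv\cdot\frac bV\sum w_i^2p_i.$$

By (9), the first term is at most $(1-5\delta)\Lambda$. For the second term,

$$\frac bV\sum_{i\in E}w_i^2p_i\le b\min(1,Q/V)\le2b\theta\le8\Lambda,\qquad\sum_{i\notin E}p_i\le2\Lambda.$$

So the second term is at most $\delta\Lambda$ for large $v$. This proves (8). □

Next we need a Golden–Thompson type inequality with a remainder. Work in a finite-dimensional space containing $x$ and the range of $Y$. Let $\mu_i$ be the squared coordinates of $x$ in an eigenbasis of $Y$, and put

$$\bar w=\sum\mu_iw_i,\qquad\sigma^2=\sum\mu_iw_i^2-\bar w^2.$$

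**Lemma 4.** *Let $\eta\le1$ and $\|x\|\le1$, and let $g\in C^4[0,\infty)$ satisfy $g''\ge w/2$ and $g''''\ge w/2$. Then, for an absolute constant $c_0>0$,*

$$\operatorname{tr}g(Y+\eta xx^\top)-\operatorname{tr}g(Y)\le\sum\mu_i\big(g(y_i+\eta)-g(y_i)\big)-c_0\eta^2\sigma^2.$$

*Proof.* First let $\|x\|=1$, and put $X_s=Y+sxx^\top$. Draw eigenvalues $y,y^*$ of $X_s$ independently, with probabilities given by the squared coordinates of $x$. The Daleckii–Krein formula (Bhatia, 1997, Chapter V) says that for continuously differentiable $j$,

$$\frac d{ds}x^\top j(X_s)x=\mathbb E\,j[y,y^*],$$

where $j[\cdot,\cdot]$ is the divided difference.

Let $\mathsf A,\mathsf G,\mathsf L$ be the arithmetic, geometric and logarithmic means of $w=e^{-y}$ and $w^*=e^{-y^*}$. They satisfy $\mathsf G\le\mathsf L\le(\mathsf A+2\mathsf G)/3$ (Carlson, 1972). In particular, $\mathsf A-\mathsf L\ge(\sqrt w-\sqrt{w^*})^2/3\ge(w-w^*)^2/12$. Let $\bar w_s$ and $\sigma_s^2$ be the mean and variance of $w$. Then

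$$\sigma_s^2/6\le\mathbb E[\mathsf A-\mathsf L]\le\operatorname{Var}\sqrt w\le\sigma_s^2/\bar w_s.$$

Consequently

$$\frac d{ds}\sigma_s^2=-2\,\mathbb E[\mathsf L(\mathsf A-\bar w_s)]\ge-\sigma_s^2-2\bar w_s\mathbb E[\mathsf A-\mathsf L]\ge-3\sigma_s^2,$$

and so $\sigma_s^2\ge e^{-3}\sigma^2$ for $s\le1$.

Put $g_s=g(\cdot+\eta-s)-g$ and $\Gamma(s)=\operatorname{tr}g(X_s)+x^\top g_s(X_s)x$. Then

$$-\frac{d\Gamma}{ds}=\mathbb E\Big[\frac{g_s'(y)+g_s'(y^*)}2-g_s[y,y^*]\Big].$$

The bracket is an error of the trapezoid rule. For $y<y^*$ it equals

$$\frac1{2(y^*-y)}\int_y^{y^*}(u-y)(y^*-u)\,g_s'''(u)\,du.$$

With $e^{-u}$ in place of $g_s'''(u)$, this expression equals $\mathsf A-\mathsf L$. Since $g_s'''(u)\ge(\eta-s)e^{-u}/4$, we get $-d\Gamma/ds\ge(\eta-s)\sigma_s^2/24$. Integrating over $[0,\eta]$ proves the claim for unit $x$.

If $\|x\|^2=t\in(0,1)$, apply this case to $x/\sqrt t$ with step $t\eta$. Strong convexity gives

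$$g(y+t\eta)-g(y)\le t\big(g(y+\eta)-g(y)\big)-t(1-t)\eta^2w/(4e).$$

The two remainders together suffice, because $\sigma^2=t^2\operatorname{Var}w+t(1-t)\mathbb Ew^2$ under the probabilities $\mu_i/t$. The case $x=0$ is trivial. □

**Lemma 5.** *If a trial of Algorithm 2 takes $Y$ to $Y'$ with shift $\Delta$, then*

$$F(Y')+r\Delta-F(Y)\le\eta\|x\|^2-b\,x^\top(I-P)x.$$

*Proof.* The algorithm's shift minimizes the left side, so we may use any other shift. We take the maximizer in the definition of $S(\bar w)$. It satisfies $\Delta\le b/v$.

Let $X=Y+\eta xx^\top$ have eigenvalues $y_i^+$, listed in the same order as the $y_i$. By interlacing, the intervals $(y_i,y_i^+)$ are disjoint. Their union $J$ has length at most $\eta$, and $\operatorname{tr}j(X)-\operatorname{tr}j(Y)=\int_Jj'$ for every Lipschitz $j$. Lemma 4 with $g=f$ gives $\int_Jw\,dy\ge b\bar w$.

In passing from $Y$ to $X$, each statistic changes by at most $C\int_Jwp\,dy$. The shift changes it by at most $C\Delta\sum(wp)(y_i^+)\le C\Delta\Omega$. Thus (5) applies. By Cauchy–Schwarz, its remainder is at most

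$$C_3\eta\,\Omega^{-2}\int_Jw^2p\,dy+C\Delta^2,$$

where $C_3$ depends only on $\varepsilon$. Put $g(y)=\psi(y)+C_3\eta\,\Omega^{-2}\int_0^yw^2p$, and extend $\psi$ by zero to negative arguments. The left side of the lemma is then at most $T_1+T_2$, where

$$T_1=\operatorname{tr}g(X)-\operatorname{tr}g(Y),\qquad
T_2=\int_0^\Delta\big(r-\operatorname{tr}\psi'(X-uI)\big)\,du+C\Delta^2.$$

*The term $T_1$.* We have

$$f(y+\eta)-f(y)=\eta-b+bf'(y),\qquad p^2(y+\eta)-p^2(y)=b\,(p^2)'(y)+b^2w^2.$$

Solving $\hat k''+\hat k'=2\mathcal Lk$ and using Lemma 2(c) gives

$$\hat k(y+\eta)-\hat k(y)-b\hat k'(y)=2\int_0^\eta(1-e^{u-\eta})\,\mathcal Lk(y+u)\,du=b^2\mathcal Lk(y)+O(\eta^3w^2/\Omega).$$

Also $\int_y^{y+\eta}w^2p\le\eta w^2(p+\eta)$, with the right side evaluated at $y$, and $\eta\le2b$. With $C_2=4C_3$, these facts give

$$g(y+\eta)-g(y)\le\eta-b+b\big(\psi'(y)+q(y)\big)+(C\eta^3-C_1\eta b^2)\frac{w^2}\Omega.$$

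We choose $C_1$ so that the last term is nonpositive. By (6), $g$ satisfies the hypotheses of Lemma 4. Hence

$$T_1\le\sum\mu_i\big(\eta-b+b\pi_i+bq(y_i)\big)-c_0\eta^2\sigma^2.$$

*The term $T_2$.* For $0\le u\le1/v$, (6) gives

$$\operatorname{tr}\psi'(Y)-\operatorname{tr}\psi'(Y-uI)\le\sum_j\min\big(\pi_j,(1+\delta)w_ju\big),$$

$$\operatorname{tr}\psi'(X-uI)-\operatorname{tr}\psi'(Y-uI)\ge(1-\delta)\int_{J\cap(u,\infty)}w\,dy\ge(1-\delta)b\bar w-u.$$

The term $vu$ of $R$ absorbs both the extra $u$ and the remainder $C\Delta^2$. Therefore $T_2\le-S(\bar w)$.

Since $\int_0^\Delta R$ is $v$-strongly convex in $\Delta$, the derivative of $S$ is $(b^2/v)$-Lipschitz. Consider the random variable that equals $w_i$ with probability $\mu_i$ and is zero otherwise. It has mean $\bar w$ and variance $\sigma^2$, and $S(0)=0$. It follows that

$$T_2\le-\sum\mu_iS(w_i)+\frac{b^2\sigma^2}{2v}.$$

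For large $v$, the two terms in $\sigma^2$ have a nonpositive sum. What remains is at most $(\eta-b)\|x\|^2+b\,x^\top Px$. □

**Theorem 2.** *For every $\varepsilon>0$ there are $\eta_\varepsilon>0$ and $C_\varepsilon$ with the following property. For $2r\le N\le\infty$ and $0<\eta\le\eta_\varepsilon$, there is an algorithm such that every sequence with $\|x_t\|\le1$ satisfies*

$$M\le\frac{\eta L+H-(\frac49-\varepsilon)\ln r+C_\varepsilon}{1-e^{-\eta}}.$$

*Proof.* Run Algorithm 2, whose predictions are legal by Lemma 3. Treat the initial shift as a trial with instance zero. It satisfies the inequality of Lemma 5 because the shift $\Delta=0$ is allowed. Summing over the trials and applying Lemma 1 gives

$$bM\le\eta L+H-K(Y_0)+K(Y_T)-G.$$

By (4), $K=\kappa'\ln\Omega+O(1)$, where $\kappa'=\lambda\kappa-C_1\eta$ lies in $[\frac49-3\varepsilon,\frac12]$.

Initially $\Omega=v+r-r^2/N\ge r/2$, so $K(Y_0)\ge(\frac49-3\varepsilon)\ln r-C$. At the end, the inequality $1-p^2\le2w$ gives $\Omega\le v+2G$. Hence $K(Y_T)-G$ is bounded above by a constant depending only on $\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/3$ completes the proof. □

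Theorems 1 and 2 together give (2).

We can also tune the learning rate. Suppose that a bound $\hat L\ge L$ is known, and put

$$H'=H-(\tfrac49-\varepsilon)\ln r,\qquad\eta=\ln\Big(1+\sqrt{2H'/\hat L}\Big).$$

Let $N\ge2r$, and let $r$ and $\hat L/r$ be sufficiently large in terms of $\varepsilon$. Then Theorem 2, applied with $\varepsilon/2$, gives $M\le(\eta L+H')/b$. For this $\eta$, the tuning lemma of Freund and Schapire (1997) bounds the right side by $L+\sqrt{2\hat LH'}+H'$. Therefore

$$M-L\le\sqrt{2\hat LH'}+H'.$$

This is strictly smaller than the bound $\sqrt{2\hat LH}+H$ for the entropic update (Nie et al., 2013).

## 6. Conclusion

The entropy term in the online kernel PCA bound can never be lowered by more than $\frac49\ln r+O(1)$. For $N\ge2r$, large rank and small learning rate, an explicit algorithm attains this saving up to $o(\ln r)$. Both statements include infinite-dimensional feature spaces.

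Two questions remain open. We have not determined the coefficient of $\ln r$ for a fixed learning rate. Also, our lower bound concerns guarantees of the form (1), which must hold on all sequences. An algorithm that is promised $L\le\hat L$ can retune as the budget is spent, and it may save a larger multiple of $\ln r$.
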